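# Global optimization with unknown Lipschitz constant: a short proof of Horn's theorem

Claude

*Autonomous unpublished manuscript*

## Summary

Horn (2005) considered Lipschitz functions on $[0,1]^d$ whose level sets at small height $\delta$ above the minimum have volume $\mathcal O(\delta^{d/2})$. For admissible class parameters he showed that the optimal error with $n$ function values has order $n^{-2/d}$ for adaptive methods, deterministic or randomized, and order $n^{-1/d}$ for non-adaptive deterministic methods. He also showed that one method attains the order $n^{-2/d}$ without knowing the class parameters.

We give a short, self-contained proof. The universal method is a standard bisection rule in which step $t$ takes the largest power of two dividing $t$ as its Lipschitz constant. The adaptive upper bounds follow from one counting lemma, and all lower bounds follow from one family of functions.

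## Introduction

We want to find a point at which $f:[0,1]^d\to\mathbb R$ is almost minimal, using function values only. Let $L,D,\varrho>0$, let $\lambda^d$ be the Lebesgue measure, and put
$$A(f,\delta):=\{x\in[0,1]^d: f(x)\le \min f+\delta\}.$$
The class $F=F^d_{L,D,\varrho}$ consists of the functions with two properties:

1. $|f(x)-f(y)|\le L\|x-y\|_\infty$ for all $x,y\in[0,1]^d$.
2. $\lambda^d(A(f,\delta))\le D\,\delta^{d/2}$ for $0\le\delta\le\varrho$.

A deterministic method $\Phi$ evaluates $f$ at finitely many nodes and returns a point $\Phi(f)\in[0,1]^d$. Its errors are
$$\Delta(\Phi,f):=f(\Phi(f))-\min f,\qquad \Delta(\Phi,F):=\sup_{f\in F}\Delta(\Phi,f).$$
An adaptive method may choose each node in view of the earlier values. A non-adaptive method fixes its nodes in advance. Let $e_n^{ad}(F)$ and $e_n^{non}(F)$ be the infima of $\Delta(\Phi,F)$ over the methods of these two kinds that use at most $n$ values.

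A randomized method is a random choice of an adaptive method with at most $n$ values. Its error is the supremum over $f\in F$ of the expected error, and the infimum of these errors is $\sigma_n^{ad}(F)$. Thus $\sigma_n^{ad}(F)\le e_n^{ad}(F)$.

The lower bounds need the condition
$$\varrho<\tfrac14L^2D^{2/d}, \tag{0.1}$$
which is part of Horn's standing assumption on the parameters. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive absolute constants for all $n\ge n_0(d,L,D,\varrho)$.

**Main Theorem.** *For each $d\in\mathbb N$ there are deterministic methods $U_n$, depending only on $d$ and $n$ and using at most $n$ function values, such that the following holds for every class $F=F^d_{L,D,\varrho}$.*

1. *If $M$ is the least of the numbers $1,2,4,\dots$ with $M\ge L$, then*
$$\limsup_{n\to\infty}\,n^{2/d}\Delta(U_n,F)\le128\,D^{2/d}M^{2+2/d}.$$
2. *Under (0.1),*
$$e_n^{ad}(F)\asymp\sigma_n^{ad}(F)\asymp L^2D^{2/d}n^{-2/d},\qquad e_n^{non}(F)\asymp Ln^{-1/d}.$$
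*The first of these orders is attained by deterministic methods that know $L$ but neither $D$ nor $\varrho$.*
3. *The methods $U_n$ are universal: under (0.1) there is a constant $C_F$ with $\Delta(U_n,F)\le C_F\,e_n^{ad}(F)$ for all $n\in\mathbb N$.*

Apart from an improved dependence on $L$ in part 1, this is the result of Horn (2005), Theorems 2.1.2 and 2.2.2, Corollary 3.3.2 and (3.12)–(3.14). Our methods differ from his.

Horn runs a branch-and-bound search for each of a growing list of trial constants and prescribes the *depth* that each search must reach. He therefore has to bound the cost of every search. Constants that are too small and constants that are too large need different estimates, and these must be summed along a suitably steep diagonal scheme.

We prescribe the *share of the steps* that each constant receives, and all constants refine the same subdivision. The cost is then known in advance, and only one constant has to be analyzed. No cube is ever discarded, so we also need no induction to show that a minimizer survives.

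Section 1 constructs the functions for the lower bounds, and Section 2 proves the upper bounds. Section 3 credits earlier work and completes the proof. No outside result is used.

## 1 The function class $F^d_{L,D,\varrho}$

All cubes are closed and axis-parallel, and distances refer to $\|\cdot\|_\infty$. A cube $Q$ has midpoint $c(Q)$, side length $s(Q)$ and interior $Q^\circ$.

Take a cube $P\subset[0,1]^d$ of side $l$ and cut it into $m^d$ congruent subcubes. Put $\eta:=Ll/(2m)$. For each subcube $Q$ define
$$g(x):=L\operatorname{dist}(x,P),\qquad f_Q(x):=\min\{g(x),\,L\|x-c(Q)\|_\infty-\eta\}.$$
Outside $Q^\circ$, the second entry of the minimum equals $L\operatorname{dist}(x,Q)\ge g(x)$. Hence
$$f_Q=g\ge0\ \text{ outside }Q^\circ,\qquad \min f_Q=-\eta. \tag{1.1}$$

**Lemma 1.1.** *Suppose that*
$$l\le D^{1/d}\sqrt\eta\qquad\text{and}\qquad \sqrt\eta+\sqrt\varrho\le\tfrac12LD^{1/d}. \tag{1.2}$$
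*Then $f_Q\in F$ for every subcube $Q$.*

*Proof.* The function $f_Q$ is a minimum of two $L$-Lipschitz functions and so is $L$-Lipschitz. Let $0\le\delta\le\varrho$. It suffices to enclose $A(f_Q,\delta)$ in a cube of side $D^{1/d}\sqrt\delta$.

If $\delta<\eta$, the level set is a cube of side $2\delta/L$, and $2\delta/L\le D^{1/d}\sqrt\delta$ by (1.2).

If $\delta\ge\eta$, the level set lies in $\{g\le\delta-\eta\}$, and hence in a cube of side
$$l+\frac2L(\sqrt\delta+\sqrt\eta)(\sqrt\delta-\sqrt\eta)\le D^{1/d}\sqrt\eta+D^{1/d}(\sqrt\delta-\sqrt\eta)=D^{1/d}\sqrt\delta.\qquad\square$$

Under (0.1), the second condition in (1.2) holds for all sufficiently small $\eta$.

## 2 Optimization algorithms

Let $L_1,L_2,\dots$ be positive numbers. The following algorithm maintains a subdivision of $[0,1]^d$ into dyadic cubes.

> **Start.** The subdivision consists of $[0,1]^d$ alone. Evaluate $f$ at its midpoint.
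>
> **Step $t=1,2,\dots$** Choose a cube $Q$ of the subdivision that minimizes
> $$f(c(Q))-\tfrac12L_t\,s(Q),$$
> breaking ties by any fixed rule. Replace $Q$ by its $2^d$ subcubes of half the side length, and evaluate $f$ at their midpoints.
>
> **Output.** Return a node with the least value observed.

The first $T$ steps, together with the start, use $1+2^dT$ function values. Given a budget of $n$ values, we perform $\lfloor(n-1)/2^d\rfloor$ steps. Put
$$N(M,\varepsilon):=4DM^d(2\varepsilon)^{-d/2}+2(M/\varrho)^d.$$

**Lemma 2.1.** *Let $f\in F$, $M\ge L$ and $\varepsilon>0$. If more than $N(M,\varepsilon)$ of the steps performed have $L_t=M$, then the error is at most $\varepsilon$, whatever constants the other steps use.*

*Proof.* Consider a step with $L_t=M$. Let $Q$ be the chosen cube and $s$ its side length. Some cube $Q^*$ of the current subdivision contains a minimizer of $f$. For $x\in Q$, the Lipschitz condition, the choice of $Q$, and again the Lipschitz condition give
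$$f(x)-Ms\;\le\; f(c(Q))-\tfrac12Ms\;\le\; f(c(Q^*))-\tfrac12Ms(Q^*)\;\le\;\min f.$$
If $s\le2\varepsilon/M$, then $f(c(Q))\le\min f+\varepsilon$ and we are done. Otherwise $Q$ is a dyadic cube with
$$s>2\varepsilon/M\qquad\text{and}\qquad Q\subset A(f,Ms). \tag{2.1}$$
No cube is chosen twice, so it suffices to show that at most $N(M,\varepsilon)$ dyadic cubes satisfy (2.1).

Comparing volumes, at most $s^{-d}\lambda^d(A(f,Ms))$ of them have side $s$. This number is at most $DM^{d/2}s^{-d/2}$ if $Ms\le\varrho$, and at most $s^{-d}$ in any case. Summing over $s\in\{1,\frac12,\frac14,\dots\}$, the total is at most
$$\sum_{s>2\varepsilon/M}DM^{d/2}s^{-d/2}+\sum_{s>\varrho/M}s^{-d}
\le\frac{DM^d(2\varepsilon)^{-d/2}}{1-2^{-d/2}}+\frac{(M/\varrho)^d}{1-2^{-d}}\le N(M,\varepsilon).\qquad\square$$

### 2.1 Known Lipschitz constant

Let $K_n$ be the algorithm with budget $n$ and $L_t=L$ for all $t$.

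**Theorem 2.2.** *For $\varepsilon>0$ we have $\Delta(K_n,F)\le\varepsilon$ whenever $n\ge1+2^d(N(L,\varepsilon)+1)$.*

*Proof.* The method performs more than $N(L,\varepsilon)$ steps, so Lemma 2.1 applies with $M=L$. $\square$

### 2.2 Unknown Lipschitz constant

Let $U_n$ be the algorithm with budget $n$ in which **$L_t$ is the largest power of two that divides $t$**:
$$(L_t)=1,2,1,4,1,2,1,8,1,2,1,4,\dots$$

**Theorem 2.3.** *Let $M$ be the least of the numbers $1,2,4,\dots$ with $M\ge L$. For $\varepsilon>0$ we have $\Delta(U_n,F)\le\varepsilon$ whenever $n\ge1+2^dM\,(2N(M,\varepsilon)+1)$.*

*Proof.* Write $N=N(M,\varepsilon)$. The budget covers the steps
$$t=M,\ 3M,\ \dots,\ (2\lfloor N\rfloor+1)M.$$
These are more than $N$ steps, and all have $L_t=M$. Apply Lemma 2.1. $\square$

Up to factors depending only on $d$, the leading terms of the two cost bounds are $DL^d\varepsilon^{-d/2}$ and, for $L\ge1$, $DL^{d+1}\varepsilon^{-d/2}$. The first agrees with Horn's bound for known $L$. His bound for unknown $L$ has the leading term $DL^{(h+1)d}\varepsilon^{-d/2}$ with a parameter $h\ge3$.

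The next two remarks are not needed for the Main Theorem.

**Remark 2.4.** Like Horn's method, $U_n$ converges for every continuous $f$. Suppose that a cube of side $s$ stayed in the subdivision forever. Then every later step with $L_ts/4>\max f-\min f$ would choose a cube of side at least $s$. There are infinitely many such steps but only finitely many such cubes, a contradiction. So every dyadic midpoint is eventually evaluated, and $\Delta(U_n,f)\to0$.

**Remark 2.5.** Cost means the number of function values, as in Horn's theorem. The methods need only arithmetic operations and comparisons. For fixed $d$, one heap for each power of two up to $n$ implements $U_n$ with $\mathcal O(n\log^2n)$ operations. We do not claim the linear arithmetic cost that Horn observes for his scheme.

## 3 Optimality results

### 3.1 Earlier work

With a constant sequence $(L_t)$, the algorithm of Section 2 is the method DOO of Munos (2011), a best-first relative of the method of Perevozchikov (1990). The count in Lemma 2.1 is the usual one for these methods; see also Bachoc, Cesari, Gerchinovitz (2021). Our proof rests on the observation that this count remains valid when arbitrary other steps are inserted.

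Trying many Lipschitz constants on a common subdivision is the idea of DIRECT, due to Jones, Perttunen, Stuckman (1993). Geometrically growing trial constants are used by Horn (2005, 2006). Giving geometrically decreasing shares of time to infinitely many procedures goes back to Levin (1973). The sequence $1,2,1,4,\dots$ serves as a schedule for tree search in Orseau et al. (2018).

The methods SOO of Munos (2011) and SequOOL of Bartlett, Gabillon, Valko (2019) need no Lipschitz constant and work under weaker smoothness assumptions. Applied to $F$, their published bounds exceed $n^{-2/d}$ by factors that grow with $n$, so they do not give universality. The latter paper also discusses running about $\log n$ copies of DOO with equal budgets. In $U_n$ the share of each constant does not shrink with $n$, and no logarithm appears.

The fooling and averaging arguments below are classical; see Bakhvalov (1959) and Novak (1988). The functions $f_Q$ are modeled on Horn's. Writing them as a minimum, with $P$ in arbitrary position, lets one lemma serve all three lower bounds.

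### 3.2 A lower bound for adaptive and randomized methods

**Theorem 3.1.** *Assume (0.1). There is $m_0=m_0(d,L,D,\varrho)$ such that for all integers $m\ge m_0$ and $1\le n\le m^d-2$,*
$$e_n^{ad}(F)\ge\frac{L^2D^{2/d}}{4m^2},\qquad
\sigma_n^{ad}(F)\ge\Big(1-\frac{n+1}{m^d}\Big)\frac{L^2D^{2/d}}{4m^2}.$$

*Proof.* Take $l:=LD^{2/d}/(2m)$ and $P:=[0,l]^d$. Then $\eta=L^2D^{2/d}/(4m^2)$ and $l=D^{1/d}\sqrt\eta$. For large $m$ we have $l\le1$ and (1.2) holds, so all $m^d$ functions $f_Q$ belong to $F$.

Let $\Phi$ be a deterministic method that uses at most $n$ values on $F$. Answer its calls with the values of $g$, giving at most $n$ answers. The nodes and the output, if there is one, are at most $n+1$ points. Hence at least $m^d-n-1$ subcubes $Q$ contain none of these points in their interior.

For each such $Q$, (1.1) shows that this run is also the run of $\Phi$ on $f_Q$. So it ends with an output outside $Q^\circ$, and $\Delta(\Phi,f_Q)\ge\eta$. This proves the first bound. It also gives
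$$\frac1{m^d}\sum_Q\Delta(\Phi,f_Q)\ge\Big(1-\frac{n+1}{m^d}\Big)\eta$$
for every $\Phi$. Taking expectations over a random $\Phi$ proves the second bound. $\square$

### 3.3 Bounds for non-adaptive methods

**Theorem 3.2.** *Assume (0.1) and put $k:=\lfloor n^{1/d}\rfloor+1$. For all sufficiently large $n$,*
$$\frac{L}{4k}\le e_n^{non}(F)\le\frac{L}{2(k-1)}.$$

*Proof.* For the upper bound, cut $[0,1]^d$ into $(k-1)^d\le n$ congruent cubes and return the best midpoint.

For the lower bound, fix any $n$ nodes and cut $[0,1]^d$ into $k^d>n$ congruent cubes. One of them, $P$, has no node in its interior. Use this $P$ with $l=1/k$ and $m=2$, so that $\eta=L/(4k)$. Condition (1.2) holds for all large $k$, wherever $P$ lies.

By (1.1), the $2^d$ functions $f_Q\in F$ agree at all nodes and therefore produce the same output. This output lies in at most one of the sets $Q^\circ$. For any other $Q$ the error is at least $\eta$. $\square$

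### 3.4 Conclusion

*Proof of the Main Theorem.* Put $\varepsilon=\gamma n^{-2/d}$ with $\gamma>0$. The conditions on $n$ in Theorems 2.2 and 2.3 become, respectively,
$$n\ge4DL^d(2/\gamma)^{d/2}\,n+\mathcal O(1)\qquad\text{and}\qquad n\ge8DM^{d+1}(2/\gamma)^{d/2}\,n+\mathcal O(1),$$
where the $\mathcal O(1)$ terms do not depend on $n$. Each holds for large $n$ as soon as the coefficient of $n$ on the right is less than $1$. Hence
$$\limsup_{n\to\infty} n^{2/d}\Delta(K_n,F)\le32\,L^2D^{2/d},\qquad
\limsup_{n\to\infty} n^{2/d}\Delta(U_n,F)\le128\,D^{2/d}M^{2+2/d}.$$
The second inequality is part 1.

Now assume (0.1). Theorem 3.1 with $m=\lceil(2n+2)^{1/d}\rceil$ gives
$$\liminf_{n\to\infty} n^{2/d}\sigma_n^{ad}(F)\ge\tfrac1{32}L^2D^{2/d}.$$
Together with $\sigma_n^{ad}(F)\le e_n^{ad}(F)\le\Delta(K_n,F)$ and Theorem 3.2, this proves part 2.

By parts 1 and 2, the ratio $\Delta(U_n,F)/e_n^{ad}(F)$ is bounded for large $n$. It is finite for every $n$, because $\Delta(U_n,F)\le L$ and the non-increasing sequence $e_n^{ad}(F)$ is positive for large $n$. This proves part 3. $\square$

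## Bibliography

Bachoc, F., Cesari, T., Gerchinovitz, S. (2021), Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, in *Advances in Neural Information Processing Systems* **34**; arXiv:2102.01977.

Bakhvalov, N. S. (1959), On approximate computation of multiple integrals (in Russian), in *Vestnik Moscow Univ. Ser. I Mat. Mekh.* **4**, pp. 3–18.

Bartlett, P. L., Gabillon, V., Valko, M. (2019), A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption, in *Algorithmic Learning Theory*, PMLR **98**; arXiv:1810.00997.

Horn, M. U. (2005), *Global optimization with unknown Lipschitz constant*, Dissertation, Friedrich-Schiller-Universität Jena.

Horn, M. U. (2006), Optimal algorithms for global optimization in case of unknown Lipschitz constant, in *Journal of Complexity* **22**, pp. 50–70.

Jones, D. R., Perttunen, C. D., Stuckman, B. E. (1993), Lipschitzian optimization without the Lipschitz constant, in *Journal of Optimization Theory and Applications* **79**, pp. 157–181.

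Levin, L. A. (1973), Universal sequential search problems, in *Problems of Information Transmission* **9**, pp. 265–266.

Munos, R. (2011), Optimistic optimization of a deterministic function without the knowledge of its smoothness, in *Advances in Neural Information Processing Systems* **24**.

Novak, E. (1988), *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics **1349**, Springer, Berlin.

Orseau, L., Lelis, L. H. S., Lattimore, T., Weber, T. (2018), Single-agent policy tree search with guarantees, in *Advances in Neural Information Processing Systems* **31**; arXiv:1811.10928.

Perevozchikov, A. G. (1990), The complexity of the computation of the global extremum in a class of multi-extremum problems, in *U.S.S.R. Comput. Math. Math. Phys.* **30**, No. 2, pp. 28–33.
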